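# On the Law of Large Numbers for Log Bayes Factors with Nonparametric Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes factor for a true point null tends to infinity whatever prior is placed on the alternative. We study its exact rate of growth. Suppose either that the alternative densities are bounded below by a fixed multiple of the null density, or that the null is normal and the alternatives are normal mixtures with bandwidth bounded below. Then, for every prior and every sample size, the null variance of the log Bayes factor is at most a constant times its mean, and the ratio of the log Bayes factor to its mean tends to one almost surely. No smoothness, entropy or support condition is needed. The proof rests on a dimension-free triangle inequality for the square root of the Kullback-Leibler divergence. Under further support, moment or prior mass conditions, we deduce a central limit theorem under the alternative and an exact rate under a regular composite null. For unrestricted priors whose median log Bayes factor grows regularly, a weak law holds if and only if no single observation supplies a fixed share of the evidence.

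MSC: 62G20; 62C10; 60E15

Key words: Bayes Factor, Weight of Evidence, Concentration of Measure, Dirichlet Mixture, Pólya Tree, Infinite Dimensional Exponential Family.

## 1 Introduction

Dass and Lee (2004) proved that the Bayes factor $B_n$ for a true point null tends to infinity almost surely under an arbitrary nonparametric prior. They contrasted the exact rates available in parametric problems with the little that was known for general priors, and they sought results that would not proceed case by case. They also asked what happens when the null is composite.

For a regular alternative of dimension $d$, one has $\log B_n=(d/2)\log n+O_P(1)$ under the null (Schwarz, 1978; Clarke and Barron, 1990). To first order, the evidence is the same in every large sample. The general nonparametric theory does not provide such a statement. Walker, Damien and Lenk (2004) and Chatterjee, Maitra and Bhattacharya (2017) study the limit of $n^{-1}\log B_n$, but this limit is zero when the true null lies in the Kullback-Leibler support of the prior. Ghosal, Lember and van der Vaart (2008), McVinish, Rousseau and Mengersen (2009) and Kleijn (2021) give sufficient conditions for consistency through tests and prior mass; see Chib and Kuffner (2016) for a review. Such bounds leave open whether $\log B_n$ has a deterministic rate at all. Its sampling variance has been computed in special cases, such as normal linear models (Oelrich et al., 2020).

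We prove that it has an exact rate for all priors on two large classes of alternatives. The first consists of all densities bounded below by a fixed multiple of the null density. The second, for a normal null, consists of all normal mixtures with bandwidth bounded below. In both cases, under the null,

$$\operatorname{Var}(\log B_n)\le C\,E\log B_n\quad\text{for every }n,\qquad \frac{\log B_n}{E\log B_n}\to1\quad\text{a.s.}$$

The constant depends only on the lower bound. Turing observed that a normally distributed log Bayes factor has variance twice its mean (see Good, 1985). The first inequality is a finite sample, nonparametric form of his relation.

We draw two further consequences. The log Bayes factor is asymptotically normal under an alternative in the Kullback-Leibler support, given a finite variance and the lower bound relative to that alternative. For a regular composite null, the law of large numbers persists whenever the Bayes factor is consistent, provided that the alternative prior is locally at least as diffuse as the null prior.

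Some restriction on the alternatives is unavoidable. We show that the constant lower bound cannot be replaced by any function with essential infimum zero. For unrestricted priors with regularly growing medians, we give a necessary and sufficient condition for the weak law.

The closest mathematical results concern convex functions of Gaussian vectors (Paouris and Valettas, 2018; Chen, 2023). Chen's convexity theorem implies our variance inequality when the alternatives are mixtures of translates of a normal null, and our Gaussian argument adapts his proof. The main work is on general sample spaces, where this convexity is unavailable. There we use the sequential coupling method of Marton (1986) with a coupling designed for the problem. Reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013) concerns the same two kinds of smoothing, and Nagda and Wein (2026) apply it to testing. It compares problems at different noise levels, whereas an exact rate requires concentration within one problem.

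Section 2 states the results. Section 3 applies them to priors of the three types considered by Dass and Lee. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Exact Rates of Bayes Factors

Let $\mathcal X$ be a Polish space with a $\sigma$-finite measure $\mu$, and let $\mathcal F$ be the set of strictly positive probability densities. We take $(f,x)\mapsto f(x)$ to be measurable. The observations $X_1,X_2,\ldots$ are iid, and we test

$$H_0:f=f_0\quad\text{versus}\quad H_1:f\ne f_0.$$

Write $P_f$ for the law with density $f$, $P=P_{f_0}$, and $K(Q,R)=\int\log(dQ/dR)\,dQ$. For a prior $\pi$ on $H_1$, put

$$M_n=\int P_f^n\,\pi(df),\qquad Z_n=\frac1{B_n}=\int\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,\pi(df),$$

$$L_n=\log B_n,\qquad D_n=EL_n=K(P^n,M_n).$$

Probabilities and expectations refer to sampling from $f_0$ unless we say otherwise. Thus $Z_n$ is a positive martingale with $Z_0=1$, and $D_n$ is nondecreasing.

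**Definition 1** *A deterministic sequence $d_n$ is an exact rate for the Bayes factor if $L_n/d_n\to1$ in probability.*

We use either of the following conditions, in which $0<a\le1$.

**(C1)** For $\pi$-almost every $f$, we have $f\ge af_0$. In this case set $c=4/\sqrt a$.

**(C2)** The null is $N(m,\Sigma)$ on $\mathbb R^p$, and $\pi$-almost every $f$ is the convolution of $N(0,a\Sigma)$ with some distribution. In this case set $c=1/\sqrt a$.

Neither condition restricts how the prior distributes its mass within the class.

**Theorem 1** *Let $\pi$ be any prior on $\mathcal F$ satisfying (C1) or (C2). For every $n$, $D_n$ is finite, and every law $Q$ on $\mathcal X^n$ with $K(Q,P^n)<\infty$ satisfies*

$$\left|\sqrt{K(Q,M_n)}-\sqrt{K(P^n,M_n)}\right|\le c\sqrt{K(Q,P^n)}.\tag{1}$$

*Consequently,*

$$\operatorname{Var}(L_n)\le2c^2D_n,\tag{2}$$

$$\Pr\left(|L_n-D_n|>2c\sqrt{tD_n}+c^2t\right)\le2e^{-t}\quad(t>0),\tag{3}$$

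*and the two error probabilities of the Bayes test satisfy*

$$\tfrac12e^{-D_n}\le P^n(B_n\le1)+M_n(B_n>1)\le e^{-D_n/(1+c)^2}.\tag{4}$$

The essential point is that $c$ does not depend on $n$, although (C1) bounds $B_n$ itself only by $a^{-n}$. By (4), the expected evidence also determines the error exponent up to a constant factor, at the same sample size.

Under (C2) the constant in (1) and (2) is optimal. For the null $N(0,1)$ and the single alternative $N(\theta,a)$, the ratio $\operatorname{Var}(L_n)/D_n$ tends to $2/a$ as $\theta\to\infty$.

**Theorem 2** *(i) If $\pi$ is a prior on $H_1$ satisfying (C1) or (C2), then $D_n\to\infty$ and*

$$L_n=D_n+O\left(\sqrt{D_n\log D_n}\right)\quad a.s.\tag{5}$$

*In particular, $L_n/D_n\to1$ almost surely.*

*(ii) Let $\ell:\mathcal X\to(0,1]$ be measurable with essential infimum zero. There is a prior on $\{f\in H_1:f\ge\ell f_0\}$ whose Bayes factor has no exact rate.*

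Part (i) holds however slowly $D_n$ grows. Part (ii) shows that (C1) is the weakest condition of the form $f\ge\ell f_0$ that yields an exact rate for all priors.

The next result concerns sampling from an alternative $f_1$. Write $D_n(f_1)=K(P_{f_1}^n,M_n)$.

**Theorem 3** *Suppose that $f_1$ is in the Kullback-Leibler support of $\pi$, that $f\ge af_1$ for some $a>0$ and $\pi$-almost every $f$, and that $\log(f_1/f_0)$ has finite variance $v$ under $f_1$. Then $D_n(f_1)=o(n)$ and, under $f_1$,*

$$\frac{L_n+nK(P_{f_1},P)-D_n(f_1)}{\sqrt n}\Longrightarrow N(0,v).\tag{6}$$

We do not assume that $D_n(f_1)=o(\sqrt n)$. Even when the prior has a larger effect than this, it enters (6) only through the centering.

Now let $f_0$ be the true member of a $d$-dimensional composite null with marginal density $m_{0,n}$. Let $B_n^*$ be the Bayes factor of that null against $\pi$. We assume the usual parametric approximation

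$$\log\frac{\prod_{i=1}^nf_0(X_i)}{m_{0,n}(X_1,\ldots,X_n)}=\frac d2\log n+O_P(1).\tag{7}$$

**Theorem 4** *Assume (7) and either (C1) or (C2). Suppose that for some bounded measurable map $\psi$ from $\mathcal X$ to a separable Hilbert space,*

$$\pi\left\{f:\left\|\int\psi\,(f-f_0)\,d\mu\right\|\le r\right\}=O(r^d)\quad\text{as }r\to0.\tag{8}$$

*Then $\Delta_n=D_n-(d/2)\log n$ is bounded below and*

$$\log B_n^*=\Delta_n+O_P\left(\sqrt{1+\Delta_n^+}\right).\tag{9}$$

*Hence $B_n^*\to\infty$ in probability if and only if $\Delta_n\to\infty$, and in that case $\log B_n^*/\Delta_n\to1$ in probability. This case occurs whenever (8) holds with $o(r^d)$.*

The error in (9) is governed by the net evidence $\Delta_n$, which may be far smaller than $D_n$.

Finally, let $\pi$ be an arbitrary prior on $H_1$. For $t>0$ define

$$Y_n^t=\min(L_n^+,t),\qquad J_t=\sup_{n\ge1}\,(Y_n^t-Y_{n-1}^t).$$

Thus $J_t$ is the largest part of the interval $[0,t]$ that the log Bayes factor climbs in one observation.

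**Theorem 5** *Let $\pi$ be any prior on $H_1$, and let $d_n$ be a median of $L_n$.*

*(i) If $J_t/t\to0$ in probability as $t\to\infty$, then for every $\epsilon\in(0,1)$,*

$$\Pr\left((1-\epsilon)d_{\lfloor(1-\epsilon)n\rfloor}\le L_n\le(1+\epsilon)d_{\lceil(1+\epsilon)n\rceil}\right)\to1.$$

*(ii) Suppose that $d_m/d_n\to1$ whenever $m,n\to\infty$ with $m/n\to1$. Then the Bayes factor has an exact rate if and only if $J_t/t\to0$ in probability.*

*(iii) If $\int\|f_0/f\|_\infty^p\,\pi(df)<\infty$ for every $p>0$, then $J_t/t\to0$ in probability.*

## 3 Examples

Conditions (C1) and (C2) need only hold where the posterior concentrates. If $\pi(S)>0$, and $L_n^S$ and $D_n^S$ are computed from the prior conditioned on $S$, then

$$L_n=L_n^S+\log\pi(S\mid X_1,\ldots,X_n)-\log\pi(S).\tag{10}$$

We use this identity in the second and third examples.

### 3.1 Dirichlet Normal Mixtures

Let $f(x)=\int\sigma^{-1}\phi((x-\eta-y)/\sigma)\,G(dy)$, where $\phi$ is the standard normal density and $\sigma\ge\sigma_0>0$. For any joint prior on $(G,\sigma,\eta)$, condition (C2) holds at the null $N(m,v)$ with $a=\min(1,\sigma_0^2/v)$. Theorem 1 therefore applies, and so does Theorem 2(i) when $\pi(\{f_0\})=0$.

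Consider next the composite test of normality, with a continuous positive prior density for $(m,v)$. Then (7) holds with $d=2$. Take $G$, $\sigma$ and $\eta$ independent. Let $G$ be a Dirichlet process with nondegenerate base measure, let $\sigma^2$ have a bounded density, and let $\eta$ be normal.

Enumerate the rationals as $\omega_1=1,\omega_2,\ldots$, and put $\psi(x)=(2^{-j}e^{i\omega_jx})_{j\ge1}$. The event in (8) implies

$$\left|e^{i\eta-\sigma^2/2}\hat G(1)-e^{im-v/2}\right|\le2r,$$

where $\hat G$ is the characteristic function of $G$. For small $r$, this confines $\sigma^2$ and $\eta$ modulo $2\pi$ to intervals of length $O(r)$, uniformly in $G$. The conditional probability of the event given $G$ is thus $O(r^2)$, uniformly in $G$.

For almost every $G$, this conditional probability vanishes once $r$ is small enough. Otherwise, taking moduli and letting $r\to0$ would give $|\hat G(\omega)|^2=e^{-s\omega^2}$ for some $s\ge0$ and all $\omega$. That is impossible for a discrete, nondegenerate $G$. By dominated convergence, (8) holds with $o(r^2)$. At every normal density, the composite Bayes factor is therefore consistent in probability and has exact rate $D_n-\log n$.

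### 3.2 Pólya Tree Priors

Take $f_0$ uniform on $[0,1]$ and the dyadic Pólya tree with level parameters $\max(8,k2^{2\alpha k})$, where $0<\alpha\le1$. Let the sampling density $f_1$ be $\alpha$-Hölder and bounded away from zero. Castillo (2017) proves that the posterior probability of every supremum norm neighborhood of $f_1$ tends to one in probability.

Apply (10) and Theorem 1 with $f_1$ as the null and $S=\{f\ge f_1/2\}$. For $f_1=f_0$ this gives

$$L_n=D_n^S+O_P\left(\sqrt{D_n^S}\right),$$

so the Bayes factor has an exact rate.

If $f_1\ne f_0$, it is in the Kullback-Leibler support (see Theorem 6 of Dass and Lee, 2004). Hence $\log(dP_{f_1}^n/dM_n)=o_P(n)$, and (2) and (10) force $D_n^S(f_1)=o(n)$. The proof of Theorem 3 then gives (6) with $D_n^S(f_1)$ in the centering.

### 3.3 Infinite Dimensional Exponential Family Priors

Again take $f_0$ uniform, and let $f=e^W/\int e^W$. If $W$ is a Gaussian process with bounded paths, then $\|f_0/f\|_\infty\le e^{2\|W\|_\infty}$ has all moments by Fernique's theorem. Thus Theorem 5(i) applies to every such prior on $H_1$.

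More is true in the case considered by Verdinelli and Wasserman (1998) and Dass and Lee. There $W=\sum_j\theta_j\xi_j$, with independent $\theta_j\sim N(0,\tau^2j^{-2k})$, $k>8$, and Legendre polynomials satisfying $|\xi_j|\le1$ and $|\xi_j'|\le2j^2$.

Restricting the first $O(n^{1/7})$ coefficients gives $\pi(\|W\|_\infty\le1/n)\ge\exp(-Cn^{1/7}\log n)$. Hence $Z_n\ge\exp(-n^{1/6})$ for large $n$. Now consider two sets of densities.

- Those whose logarithm has Lipschitz constant above $n^{1/8}$ have prior mass at most $\exp(-n^{1/4}/C)$ for large $n$.
- Those whose distribution function is farther than $n^{-1/4}$ from the uniform contribute at most $2e^{-\sqrt n/2}$ to $E(Z_n1_{A_n})$. Here $A_n$ is the event that the empirical distribution function is within $n^{-1/4}/2$ of the uniform. This follows from the Dvoretzky-Kiefer-Wolfowitz inequality, which also shows that $A_n$ holds eventually.

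By the Markov and Borel-Cantelli arguments, both sets have vanishing posterior probability almost surely. For any remaining $f$, on each interval of length $n^{-3/16}$, the average of $f$ is within $2n^{-1/16}$ of one and $\log f$ varies by at most $n^{-1/16}$. So the posterior probability of $S=\{f\ge1/2\}$ tends to one almost surely. By (10), the strong law (5) holds for this prior with $D_n^S$ in place of $D_n$.

## 4 Proof of Theorems

We use without further comment the chain rule, convexity, data processing and variational formula for $K$, and the Pinsker, Efron-Stein and bounded differences inequalities; see Boucheron, Lugosi and Massart (2013). In the next lemma all densities are with respect to $P$, and $K$ is applied to densities.

**Lemma 1** *Let $(p,p')$ be $(h,1)$ or $(1,h)$, where $h$ is a density with $H=K(h,1)<\infty$. There is a Markov kernel $T$, depending only on $(p,p')$, such that $pT=p'$ and the following holds. Whenever $\rho$ is a probability measure and $q_\theta,g_\theta$ are densities with $\int q_\theta\,\rho(d\theta)=p$ and $g_\theta\ge a$,*

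$$\left(\int K(q_\theta T,g_\theta)\,d\rho\right)^{1/2}\le\left(\int K(q_\theta,g_\theta)\,d\rho\right)^{1/2}+4\sqrt{H/a}.$$

*Proof.* Put

$$m=\min(p,p'),\qquad\kappa=m/p,\qquad\nu=p'-m,\qquad\tau=\int\nu\,dP,$$

with $\kappa=1$ where $p=0$. Note that $m\le1$ and $\int m\,dP=1-\tau$. Define the Markov kernel

$$T(x,dy)=(1-\tau)\kappa(x)\,\delta_x(dy)+\{(1-\kappa(x))m(y)+\nu(y)\}\,P(dy).$$

With $e_\theta=\int(1-\kappa)q_\theta\,dP$, we have

$$q_\theta T=(1-\tau)\kappa q_\theta+e_\theta m+\nu.\tag{11}$$

The same computation gives $pT=(1-\tau)m+\tau m+\nu=p'$.

We next bound the effect of removing and adding mass. Let $k(u,g)=u\log(u/g)-u+g$, so that $K(q,g)=\int k(q,g)\,dP$. Fix a number $g\ge a$ and put $s(u)=\sqrt{k(u,g)}$. For $w=\log(u/g)\ne0$,

$$k(u,g)=gw^2\int_0^1re^{rw}\,dr,\qquad|s'(u)|=\left(4g\int_0^1re^{rw}\,dr\right)^{-1/2}.$$

On $(0,g)$, therefore, $s$ decreases and $|s'(u)|\le(2u)^{-1/2}$. On $[g,\infty)$ it is increasing and concave, with $s(g)=0$. It follows that, for $u,v\ge0$ and $0\le\lambda\le1$,

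$$s(\lambda u)\le s(u)+\sqrt{2u}\,(1-\sqrt\lambda),\qquad s(u+v)\le s(u)+s(g+v).$$

Since $\log(1+r/g)\le a^{-1}\log(1+r)$, we also have

$$s(g+v)^2=\int_0^v\log(1+r/g)\,dr\le\frac{k(1+v,1)}a\le\frac{v^2}{2a}.$$

Applying these bounds to (11) gives, pointwise,

$$\sqrt{k(q_\theta T,g_\theta)}\le\sqrt{k(q_\theta,g_\theta)}+\sqrt{2q_\theta}\left(1-\sqrt{(1-\tau)\kappa}\right)+\frac{e_\theta}{\sqrt{2a}}+\sqrt{\frac{k(1+\nu,1)}a}.\tag{12}$$

We estimate the last three terms in $L^2(\rho\otimes P)$.

First, $1-\sqrt{(1-\tau)\kappa}\le1-\sqrt\kappa+\tau$. We have $\int(\sqrt h-1)^2dP\le H$, and $\tau\le\sqrt{H/2}$ by Pinsker's inequality. So the first term has norm at most

$$\sqrt2\left(\|\sqrt p-\sqrt m\|_{L^2(P)}+\tau\right)\le(\sqrt2+1)\sqrt H.$$

Next, let $H_1$ and $H_2$ be the integrals of $k(h,1)$ over $\{p>p'\}$ and $\{p<p'\}$, so that $H_1+H_2=H$. By Jensen's inequality and $k(h,1)\ge(h-1)^2/(2\max(h,1))$,

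$$\int e_\theta^2\,d\rho\le\int p(1-\kappa)^2dP=\int_{\{p>p'\}}\frac{(h-1)^2}{\max(h,1)}\,dP\le2H_1.$$

Finally, $\nu=|h-1|$ on $\{p<p'\}$ and vanishes elsewhere, while $k(1+|h-1|,1)\le k(h,1)$. The norms of the last two terms in (12) thus sum to at most

$$\sqrt{H_1/a}+\sqrt{H_2/a}\le\sqrt{2H/a}.$$

Minkowski's inequality completes the proof, since $1+\sqrt2+\sqrt{2/a}\le4/\sqrt a$. □

**Proof of Theorem 1.** *Inequality (1) under (C1).* Write $g_f=f/f_0$. Since $Z_n\ge a^n$, $D_n$ is finite. Let $(R,R')$ be $(P^n,Q)$ or $(Q,P^n)$. We show that, if $K(R,M_n)<\infty$, then

$$\sqrt{K(R',M_n)}\le\sqrt{K(R,M_n)}+c\sqrt{K(Q,P^n)}.\tag{13}$$

Applying this to the two pairs in turn proves (1).

Draw $X\sim R$, and then draw $f$ from the posterior given $X$. The law of $(f,X)$ has density $dR/dM_n$ with respect to $\pi(df)P_f^n(dx)$. Let $q_i$ be the conditional $P$-density of $X_i$ given $(f,X_{<i})$, and let $K_0$ be the divergence of the law of $f$ from $\pi$. The chain rule gives

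$$K(R,M_n)=K_0+\sum_{i=1}^nE\,K(q_i,g_f),\tag{14}$$

where expectations now refer to this construction.

Let $p_i(\cdot\mid x_{<i})$ and $p_i'(\cdot\mid y_{<i})$ be the successive conditional densities of $R$ and $R'$. One of the two is identically one. Using fresh randomness at each step, draw $Y_i$ from $T_i(X_i,\cdot)$, where $T_i$ is the kernel of Lemma 1 for the pair

$$\big(p_i(\cdot\mid X_{<i}),\ p_i'(\cdot\mid Y_{<i})\big).$$

Let $H_i$ be the corresponding value of $H$, and let $\mathcal G_i=\sigma(X_{<i},Y_{<i})$.

The kernels do not depend on $f$. Hence $Y_{<i}$ is conditionally independent of $(f,X_i)$ given $X_{<i}$. It follows that $X_i$ has density $q_i$ given $(f,\mathcal G_i)$ and density $p_i$ given $\mathcal G_i$. Therefore $Y_i$ has density $q_iT_i$ given $(f,\mathcal G_i)$ and density $p_i'(\cdot\mid Y_{<i})$ given $\mathcal G_i$. In particular $Y\sim R'$. The chain rule, applied to whichever of $X$ and $Y$ was assigned the law $Q$, gives $\sum_iEH_i=K(Q,P^n)$.

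By data processing, $K(R',M_n)$ is at most the divergence of the law of $(f,Y)$ from $\pi(df)P_f^n(dy)$. The chain rule and convexity then give

$$K(R',M_n)\le K_0+\sum_{i=1}^nE\,K(q_iT_i,g_f).\tag{15}$$

Apply Lemma 1 with $\rho$ the conditional law of $f$ given $\mathcal G_i$. It yields

$$E[K(q_iT_i,g_f)\mid\mathcal G_i]^{1/2}\le E[K(q_i,g_f)\mid\mathcal G_i]^{1/2}+c\sqrt{H_i}.$$

Minkowski's inequality, over the index $i$ and the underlying probability space, now gives (13) from (14) and (15).

*Inequality (1) under (C2).* After an affine change of variables, $P^n$ is standard normal on $\mathbb R^{np}$. The density $m_n$ of $M_n$ is bounded. Also $m_n(x)e^{|x|^2/(2a)}$ is log-convex, being a mixture of exponentials of affine functions. Hence

$$x\mapsto L_n(x)-(a^{-1}-1)|x|^2/2\quad\text{is concave},\tag{16}$$

and $|L_n(x)|\le C_n(1+|x|^2)$. In particular $D_n$ is finite.

We use Föllmer's representation of entropy (see Lehec, 2013), which has two parts. If $W$ is a Brownian motion and $u$ is an adapted drift, the divergence of the law of $W_1+\int_0^1u_t\,dt$ from $P^n$ is at most $\frac12E\int_0^1|u_t|^2dt$. Conversely, if $H=K(Q,P^n)<\infty$, then on a suitable filtered space there is a drift for which this law is $Q$ and equality holds.

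For that drift put $U=\int_0^1u_t\,dt$, so that $E|U|^2\le2H$. Define

$$F(s)=s^2H+E\,L_n(W_1+sU),\qquad s\in\mathbb R.$$

If $Q_s$ is the law of $W_1+sU$, then

$$F(s)\ge K(Q_s,P^n)+\int L_n\,dQ_s=K(Q_s,M_n)\ge0.$$

Moreover $F(0)=D_n$ and $F(1)=K(Q,M_n)$. By (16) and the bound on $E|U|^2$, the function $F(s)-\beta s^2$ is concave, where $\beta=H/a$. For each $s_0$ there is therefore a number $\lambda$ with

$$0\le F(s)\le F(s_0)+\lambda(s-s_0)+\beta(s-s_0)^2\quad\text{for all }s.$$

This forces $\lambda^2\le4\beta F(s_0)$, so $\sqrt{F(s)}\le\sqrt{F(s_0)}+\sqrt\beta\,|s-s_0|$. Taking $(s_0,s)=(0,1)$ and $(1,0)$ proves (1).

*Consequences.* Put $H=K(Q,P^n)$. Since $\int L_n\,dQ=K(Q,M_n)-H$ and $c\ge1$, (1) implies

$$\left|\int L_n\,dQ-D_n\right|\le2c\sqrt{HD_n}+c^2H.\tag{17}$$

Take $dQ=(1+s\varphi)\,dP^n$, where $\varphi$ is bounded with mean zero. Then $H=s^2E\varphi^2/2+o(s^2)$. Dividing (17) by $s$ and letting $s\downarrow0$ gives $|E\varphi L_n|\le c\sqrt{2D_nE\varphi^2}$. By duality this is (2).

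For (3), let $Q$ be $P^n$ conditioned on one of the two tail events. If that event had probability greater than $e^{-t}$, then $H<t$, contradicting (17).

The middle expression in (4) equals $E\min(1,Z_n)$. By the Jensen and Cauchy-Schwarz inequalities,

$$e^{-D_n}\le\left(E\sqrt{Z_n}\right)^2\le2E\min(1,Z_n).$$

For the upper bound, put $s=1/(1+c)$ and $dQ\propto Z_n^s\,dP^n$. Then (1) and the Cauchy-Schwarz inequality give

$$D_n\le\left(\frac1s+\frac{c^2}{1-s}\right)\{sK(Q,M_n)+(1-s)K(Q,P^n)\}=-(1+c)^2\log EZ_n^s.$$

Since $\min(1,Z_n)\le Z_n^s$, (4) follows. □

To pass from fixed sample sizes to sample paths, we need the following lemma.

**Lemma 2** *For any prior, any $n\ge0$, $s>0$ and real $y$,*

$$\Pr\left(\inf_{k\ge n}L_k\le L_n-s\right)\le e^{-s},\qquad\Pr\left(\max_{k\le n}L_k>y+\log2\right)\le2\Pr(L_n>y).$$

*Proof.* The first bound is the maximal inequality for the martingale $Z_k/Z_n$. For the second, stop at the first $k\le n$ with $L_k>y+\log2$. Given the past at that time, $Z_n<2Z_k$ with probability at least $1/2$, and then $L_n>y$. □

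**Proof of Theorem 2.** (i) By Theorem 1 of Dass and Lee (2004), $L_n\to\infty$ almost surely. Since $EL_n^-\le EZ_n=1$, Fatou's lemma gives $D_n\to\infty$.

For $j\ge2$, the set $I_j=\{n:j^2\le D_n<(j+1)^2\}$ is a finite interval, possibly empty. Put

$$r_j=2c(j+1)\sqrt{2\log j}+2c^2\log j.$$

By (3), at either endpoint of a nonempty $I_j$ we have $\Pr(|L_n-D_n|>r_j)\le2j^{-2}$. Apply the first bound of Lemma 2 at the left endpoint and the second at the right endpoint. Outside an event of probability $7j^{-2}$,

$$j^2-r_j-2\log j\le L_n\le(j+1)^2+r_j+\log2\quad\text{for all }n\in I_j.$$

The Borel-Cantelli lemma gives (5).

(ii) For a decreasing sequence $\epsilon_k$, put $A_k=\{\ell\le\epsilon_k\}$ and $\delta_k=P(A_k)$. Each $\delta_k$ is positive and can be made arbitrarily small by the choice of $\epsilon_k$. Let $g_k$ equal $\epsilon_k$ on $A_k$ and $(1-\epsilon_k\delta_k)/(1-\delta_k)$ elsewhere. Then $g_kf_0$ is a density and $g_k\ge\ell$. Give it prior mass proportional to $\exp(-2^k)$, and put $n_k=\lceil1/\delta_k\rceil$.

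Choose $\epsilon_k$ recursively so that $\epsilon_k\le\exp(-2^{k+1})$, $\delta_1\le1/2$ and $\delta_k\le\delta_{k-1}/k$. Require also that, with probability at least $1-1/k$, the likelihood ratios of $g_1,\ldots,g_{k-1}$ at time $n_k$ are all below $\exp(-2^{k+1})$. This is possible because each of them tends to zero almost surely.

At time $n_k$, the likelihood ratios of all $g_j$ with $j\ge k$ are at most $(1-\delta_k)^{-n_k}=O(1)$. With probability tending to one the sample misses $A_{k+1}$, and then the ratio for $g_{k+1}$ is at least one. Outside an event of vanishing probability, it follows that $L_{n_k}=2^k+O(1)$ if the sample misses $A_k$, and $L_{n_k}=2^{k+1}+O(1)$ otherwise. These two cases have limiting probabilities $e^{-1}$ and $1-e^{-1}$, so there is no exact rate. □

**Proof of Theorem 3.** We have

$$L_n=-\sum_{i=1}^n\log\frac{f_1(X_i)}{f_0(X_i)}+\log\frac{dP_{f_1}^n}{dM_n}.$$

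Under $f_1$, the last term has mean $D_n(f_1)$. By Theorem 1 with $f_1$ as the null, its variance is at most $32D_n(f_1)/a$. Restricting the prior to a Kullback-Leibler neighborhood and using Jensen's inequality gives, for every $\epsilon>0$,

$$D_n(f_1)\le n\epsilon-\log\pi\{f:K(P_{f_1},P_f)<\epsilon\}.$$

So $D_n(f_1)=o(n)$, and the last term is $D_n(f_1)+o_P(\sqrt n)$. The central limit theorem for the sum proves (6). □

**Proof of Theorem 4.** We may assume $\|\psi\|\le1$. Constants $C$ below do not depend on $n$. Put $\bar\psi=n^{-1}\sum_i\psi(X_i)$ and $t(f)=\int\psi f\,d\mu$, and define

$$R=\sqrt n\,\|t(f)-t(f_0)\|,\qquad S=\sqrt n\,\|\bar\psi-t(f)\|,\qquad T=\sqrt n\,\|\bar\psi-t(f_0)\|.$$

We localize the prior by the weight $W=(1+R^2)^{-d}$. By (8),

$$w_n:=\int W\,d\pi=\int_0^\infty\pi(R\le s)\,\frac{2d\,s}{(1+s^2)^{d+1}}\,ds\le Cn^{-d/2}.$$

If (8) holds with $o(r^d)$, dominated convergence gives $w_n=o(n^{-d/2})$.

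Under $P_f^n$, the mean of $S^2$ is at most one. The bounded differences inequality gives $P_f^n(S>1+s)\le e^{-s^2/2}$, so $\int e^{S^2/4}dP_f^n\le C$ for every $f$.

Let $\tilde E$ denote expectation when $X\sim P^n$ and $f$ is drawn from the posterior. This joint law has divergence $D_n$ from $\pi(df)P_f^n(dx)$. The variational formula gives

$$\tilde E(S^2/4+\log W)\le D_n+\log w_n+C.$$

Now $S^2\ge R^2/2-T^2$, $\tilde ET^2\le1$ and $\log W\ge-R^2/16-C$. Therefore

$$0\le\tilde ER^2/16\le\Delta_n+\log(n^{d/2}w_n)+C.\tag{18}$$

This shows that $\Delta_n$ is bounded below, that $\Delta_n\to\infty$ in the $o(r^d)$ case, and that $\tilde ER^2\le C(1+\Delta_n^+)$.

The prior $W\,d\pi/w_n$ satisfies the same condition (C1) or (C2) as $\pi$. The log Bayes factor of $f_0$ against it is

$$L_n'=L_n+\log w_n+V,\qquad V=-\log\int W\,\pi(df\mid X_1,\ldots,X_n)\ge0.$$

Jensen's inequality gives $EV\le d\log(1+\tilde ER^2)\le C\sqrt{1+\Delta_n^+}$. Hence $EL_n'\le C(1+\Delta_n^+)$. Applying (2) to the localized prior, we obtain

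$$E|L_n-D_n|\le c\sqrt{2EL_n'}+2EV\le C\sqrt{1+\Delta_n^+}.$$

By (7), $\log B_n^*=L_n-(d/2)\log n+O_P(1)$, and (9) follows. If $\Delta_n\to\infty$, (9) gives the exact rate. Otherwise $\log B_n^*$ is bounded in probability along a subsequence. □

For Theorem 5 we bound the variance on average over sample sizes.

**Lemma 3** *If $J_t/t\to0$ in probability, then $\sum_{m\ge1}m^{-1}\operatorname{Var}(Y_m^t)=o(t^2)$ as $t\to\infty$.*

*Proof.* Put $h_m=|Y_m^t-Y_{m-1}^t|$. Since $Y_m^t$ is symmetric in the observations, the Efron-Stein inequality gives $\operatorname{Var}(Y_m^t)\le mEh_m^2$. It suffices to show that $E\sum_mh_m^2=o(t^2)$.

The function

$$\Phi(z)=\int_{e^{-t}}^1(u-z)^+u^{-2}\,du,\qquad z\ge0,$$

is convex, has a bounded derivative, and takes values in $[0,t]$. Put

$$\beta_m=\Phi(Z_m)-\Phi(Z_{m-1})-\Phi'(Z_{m-1})(Z_m-Z_{m-1})\ge0.$$

The martingale property gives $E[\sum_{k>m}\beta_k\mid X_1,\ldots,X_m]\le t$ for every $m\ge0$. By Taylor's formula and the substitution $u=e^{-s}$,

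$$\beta_m=\int_I|e^{s-L_m}-1|\,ds,$$

where $I$ is the part of $[0,t]$ between $L_{m-1}$ and $L_m$. This interval has length $h_m$. Thus $\beta_m\ge h_m-1+e^{-h_m}$ for an upward step, and $\beta_m\ge e^{h_m}-1-h_m$ for a downward step. In both cases $\beta_m\ge\alpha_m:=h_m^2/(2+h_m)$.

Let $A=\sum_m\alpha_m$. Since $\alpha_m\le t$,

$$EA^2=E\sum_m\alpha_m^2+2E\sum_m\alpha_m\sum_{k>m}\alpha_k\le3t\,EA\le3t^2.$$

The probability that some downward step has $h_m\ge\epsilon t$ is at most $t/(e^{\epsilon t}-1-\epsilon t)$, which tends to zero. Upward steps are at most $J_t$. So $h^*=\sup_mh_m$ satisfies $h^*/t\to0$ in probability, and also in $L^2$ because $h^*\le t$. Therefore

$$E\sum_mh_m^2\le E[(2+h^*)A]\le\sqrt3\,t\,\|2+h^*\|_2=o(t^2).\qquad\square$$

**Proof of Theorem 5.** (i) Fix $\epsilon,\delta\in(0,1)$. We claim that, for all large $t$, there are no $n\ge1$ and $n'\ge(1+\epsilon)n$ with

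$$\Pr(L_n\ge t)\ge\delta\quad\text{and}\quad\Pr(L_{n'}\le(1-\epsilon)t)\ge\delta.\tag{19}$$

Suppose that (19) holds, and let $n\le m\le n'$. By Lemma 2, each of the events

$$\{Y_m^t\ge(1-\epsilon/3)t\},\qquad\{Y_m^t\le(1-2\epsilon/3)t\}$$

has probability at least $\delta-e^{-\epsilon t/3}$. For large $t$ it follows that $\operatorname{Var}(Y_m^t)\ge(\delta/2)(\epsilon t/6)^2$. Since $\sum_{m=n}^{n'}m^{-1}\ge\log(1+\epsilon)$, this contradicts Lemma 3.

Now $d_n\to\infty$, because $L_n\to\infty$ almost surely. For the lower bound in (i), apply the claim to the sample sizes $\lfloor(1-\epsilon)n\rfloor$ and $n$, with $t=d_{\lfloor(1-\epsilon)n\rfloor}$. For the upper bound, apply it to $n$ and $n'=\lceil(1+\epsilon)n\rceil$, with $t=(1+\epsilon)d_{n'}$ and with $\epsilon/(1+\epsilon)$ in place of $\epsilon$. In each case $\delta\le1/2$ is arbitrary.

(ii) Sufficiency follows from (i) by letting $\epsilon\downarrow0$. Conversely, any exact rate is asymptotic to the median, so suppose that $L_n/d_n\to1$ in probability.

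Fix an integer $k$. Put $n_0=0$, and for $1\le j\le k+1$ let $n_j$ be the first $n$ with $d_n\ge jt/k$. Since $d_n/d_{n-1}\to1$, we have $L_{n_j}=jt/k+o_P(t)$ as $t\to\infty$. By Lemma 2, throughout $[n_j,n_{j+1}]$ the process lies between $jt/k-o_P(t)$ and $(j+1)t/k+o_P(t)$. After $n_{k+1}$ it stays above $t$ with probability tending to one. Hence $J_t\le t/k+o_P(t)$, and $k$ is arbitrary.

(iii) Fix $\epsilon>0$ and let $S=\{f:\|f_0/f\|_\infty>e^{\epsilon t}\}$. The moment of order $2/\epsilon$ gives $\pi(S)\le Ce^{-2t}$. The contribution of $S$ to $Z_n$ is a nonnegative martingale starting at $\pi(S)$. With probability at least $1-2Ce^{-t}$, it never exceeds $e^{-t}/2$.

On this event, whenever $L_{n-1}<t$, at least half of $Z_{n-1}$ comes from the complement of $S$. Then $Z_n\ge e^{-\epsilon t}Z_{n-1}/2$. Hence $J_t\le\epsilon t+\log2$ with probability tending to one. □

## 5 Discussion

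Under (C1) or (C2), the single deterministic sequence $D_n$ gives the almost sure growth of the log Bayes factor, bounds its fluctuations, and fixes the error exponent of the Bayes test up to a constant factor. Evaluating $D_n$ remains a calculation specific to the prior. By (2), however, one simulated null sample estimates it with relative standard deviation at most $c\sqrt{2/D_n}$.

The Gaussian part of the proof of Theorem 1 uses only that $M_n$ has a normal convolution factor. Inequalities (1)–(4) therefore also hold, with $c=1$, for a point null in fixed design regression with independent normal errors of known variance and an arbitrary prior on the regression function.

Two questions are left open. Condition (C2) excludes normal mixtures with arbitrarily small component variances, such as those of Tokdar and Martin (2011), and we do not know whether the strong law holds for them. Also, Theorem 4 gives convergence in probability. An almost sure version for composite nulls needs a further argument when $\Delta_n$ grows very slowly.
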